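# Double Oracle Efficiency with Standard Oracles: Exploration from a Dimension-Free Number of Policy Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent offline-oracle-efficient algorithms for reinforcement learning make a number of planning calls that does not depend on the size of the environment. Each call, however, solves a log-barrier or log-determinant program, and the usual reductions of these programs to ordinary planning bring the dimension back. We show that ordinary policy evaluation is enough. In a known MDP with horizon $H$ and $A$ actions, $O(H\log A/\epsilon)$ evaluations attain the coverage guarantee of the exact program up to a factor $1+\epsilon$, for any number of states and any feature dimension. With one standard planning call and logarithmic overhead, the same holds for the regret-aware version. We then study contextual MDPs with pushforward coverability $\kappa$, which include tabular MDPs and low-rank MDPs with unknown features. For a finite model class $\mathcal M$, we obtain regret $\tilde O(H^{7/2}\sqrt{\kappa AT\log|\mathcal M|})$, which is optimal up to logarithms and the power of $H$. The algorithm makes $\tilde O(H)$ offline estimation calls in total. For each context it makes $O(\log\log T)$ standard planning calls and $\tilde O(H^2)$ policy evaluations.

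## 1 Introduction

Model-based reinforcement learning (RL) alternates between fitting a model and computing a policy in it. Both steps are expensive in large environments, so it is natural to count how often each must be performed.

For contextual bandits, $O(\log\log T)$ offline regression calls suffice for optimal regret (Simchi-Levi and Xu, 2022). Qian et al. (2024) extended this to contextual tabular Markov decision processes (MDPs), using $O(HS^2A\log\log T)$ planning calls. Hu, Qian and Simchi-Levi (2026) asked for *double oracle efficiency*, in which neither count grows with the environment. They obtained $O(H\log\log T)$ calls of each kind, with regret $\tilde O(\sqrt T)$ in tabular MDPs and $\tilde O(T^{3/4})$ in linear MDPs.

Two limitations remain. First, their planning oracle maximizes a value function plus a log-barrier or log-determinant over mixtures of policies. The usual way to reduce such a program to reward maximization, the Frank–Wolfe method, mixes the deterministic policies returned by a planner. Every method of this form needs $\Omega(S)$ calls (Proposition 5.5). It is therefore unclear whether the dimension has been removed or only moved inside the oracle. Second, their $\sqrt T$ guarantee requires finitely many states and carries high powers of $S$ and $A$. This leads to two questions.

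1: *Can an exploration policy be computed from a dimension-free number of ordinary dynamic-programming passes?*

2: *Can this be done while attaining near-optimal regret in large state spaces from a black-box offline oracle?*

**Our Contributions.** We answer both questions positively for finite action sets.

- A multiplicative policy update computes an exploration design with $O(H\log A/\epsilon)$ policy evaluations (Theorem 5.2). One proof covers both the log-barrier and the log-determinant.
- Replacing action costs by stopping probabilities gives the regret-aware design (Theorem 5.3 and Corollary 5.4). The number of evaluations does not depend on the regularization weight. In a tabular MDP, the running time is $\tilde O(H)$ times the input size.
- For contextual MDPs with pushforward coverability $\kappa$, we obtain regret $\tilde O(H^{7/2}\sqrt{\kappa AT\log|\mathcal M|})$. Every oracle count is polynomial in $H$, $\log A$ and $\log T$ (Theorem 8.4 and Corollary 8.5).

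To our knowledge, these are the first dimension-free bounds on the number of standard planning or evaluation calls needed for these tasks.

**Paper Structure.** Sections 3–5 treat planning in a known model. Sections 6–8 treat learning in an unknown contextual MDP. Complete proofs are in the Appendix.

## 2 Related Works

**Oracle-based reinforcement learning.** Table 1 lists the closest results. Contextual tabular MDPs admit better dependence on $H$ if the offline oracles are called in every episode (arXiv:2612.39355). For low-rank MDPs, arXiv:2612.28975 gives near-optimal PAC bounds from maximum likelihood. R. Huang et al. (2026) replace planning by policy evaluation in low-rank MDPs, with a number of calls polynomial in the rank and the inverse accuracy.

Our learning algorithm builds on the trusted occupancy measures of Qian et al. (2024) and Hu et al. (2026). Its induction over epochs follows Simchi-Levi and Xu (2022) and the lagged calibration of Hu et al. (2026). Truncating occupancies against an estimate of the data distribution appears in A. Huang et al. (2023). Pushforward coverability comes from Xie and Jiang (2021) and Amortila et al. (2024).

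| Paper | Regret | Estimation calls | Planning cost per context | Model type |
|---|---|---|---|---|
| Qian et al. (2024) | $\tilde O(\sqrt T)$ | $O(H\log\log T)$ | $O(HS^2A\log\log T)$ planning calls | contextual tabular |
| Hu et al. (2026) | $\tilde O(\sqrt T)$ | $O(H\log\log T)$ | $O(H\log\log T)$ regularized programs | tabular |
| Hu et al. (2026) | $\tilde O(T^{3/4})$ | $O(H\log\log T)$ | $O(H\log\log T)$ regularized programs | linear, any action set |
| **Corollary 8.6** | $\tilde O(\sqrt T)$ | $O(H\log\log T)$ | $O(\log\log T)$ standard calls, $\tilde O(H^2)$ evaluations | contextual tabular |
| **Corollary 8.5** | $\tilde O(\sqrt{\kappa AT})$ | $O(H\log T\log\log T)$ | $O(\log\log T)$ standard calls, $\tilde O(H^2)$ evaluations | contextual, pushforward coverable |

*Table 1: Regret and oracle complexity for known $T$. Dependence of the regret on parameters not shown is suppressed.*

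**Computing exploration designs.** Existing reductions add one planner output at a time (Hazan et al., 2019; Amortila et al., 2024; Li et al., 2024) or solve one problem per state-action pair (Foster et al., 2021). Regret-aware designs for bandits are studied by Foster et al. (2020) and Qin and Zhang (2026).

The update we use is reward-weighted regression (Dayan and Hinton, 1997; Peters and Schaal, 2007). Štrupl et al. (2022) proved its convergence for a fixed reward. For $H=1$ it becomes the multiplicative design algorithm of Silvey et al. (1978), and the log-determinant case of Theorem 5.2 is then due to Cohen et al. (2019). We borrow their use of averaging and log-convexity. Applying their theorem to all deterministic policies would take $A^{SH}$ weights and order $SH\log A$ iterations. Our geometric-mean Bellman inequality removes the dependence on $S$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$, and $\tilde O$ hides logarithmic factors. The squared Hellinger distance is $D_{\mathrm H}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Total variation satisfies $\mathrm{TV}\le D_{\mathrm H}$. All functions are measurable, and identities between densities hold almost everywhere.

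## 3 Planning Model Setup

The state space $\mathcal S$ has a $\sigma$-finite base measure, under which the initial state $s^1$ has mass one. The action set $\mathcal A$ has $A\ge2$ elements. We write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$ and use counting measure on actions.

The transition densities $P^h(s'\mid z)$, $h<H$, may integrate to less than one. We write $P^hV(z)=\int P^h(s'\mid z)V(s')\,ds'$ and set $P^H=0$.

**Stopping policies.** A *stopping policy* $\sigma$ satisfies $\sigma^h(a\mid s)\ge0$ and $\sum_a\sigma^h(a\mid s)\le1$. With the remaining probability it stops. A Markov policy is a stopping policy that never stops. Occupancies are defined by $d^1(s;\sigma)=\mathbb I(s=s^1)$ and
$$d^h(s,a;\sigma)=d^h(s;\sigma)\sigma^h(a\mid s),\qquad d^{h+1}(s';\sigma)=\int d^h(z;\sigma)P^h(s'\mid z)\,dz.$$
We write $d(\sigma)$ for the family of state-action occupancies, and $\langle\nu,u\rangle=\sum_h\int\nu^hu^h$.

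**Definition 3.1 (Standard oracles).** A *policy evaluation* of $\sigma$ is one of two calls. A forward call returns its occupancies. A backward call takes a bounded reward $u$ and returns
$$Q^h=u^h+P^hV^{h+1},\qquad V^h(s)=\sum_a\sigma^h(a\mid s)Q^h(s,a).$$
A *standard planning call* returns the optimal $Q$-function for a given reward.

As in Hu et al. (2026), the oracles are exact. A planning call can be replaced by $H$ evaluations through backward induction. Two evaluations give $P^hW^{h+1}$ at all layers for any given $W$: put reward $W^h$ on the layers of one parity, and stop on the others.

**Definition 3.2.** A *leverage map* with parameters $(D,B)$ assigns nonnegative functions $\ell_\nu=(\ell^h_\nu)_{h\in[H]}$ on $\mathcal Z$ to each family $\nu$ of nonnegative integrable functions, so that:

1. $\ell_{\nu'}\le\ell_\nu\le B$ whenever $\nu'\ge\nu$;
2. $\ell_{(\nu_1+\dots+\nu_K)/K}\le\prod_k\ell_{\nu_k}^{1/K}$;
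3. $\langle\nu,\ell_\nu\rangle\le D$.

The gradients of the two usual regularizers are leverage maps with $B=1/\beta$.

- **Weighted log-barrier.** For weights $\mu^h\ge0$, take $\ell_\nu^h=\mu^h/(\nu^h+\beta\mu^h)$, with $0/0=0$. Here $D=\sum_h\int\mu^h$. The tabular choice $\mu\equiv1$ gives $D=HSA$.
- **Log-determinant.** For features $\phi_h(z)$ in the unit ball of $\mathbb R^{d_\phi}$, take $\ell_\nu^h=\phi_h^\top(\int\nu^h\phi_h\phi_h^\top+\beta I)^{-1}\phi_h$. Here $D=Hd_\phi$.

In both cases, at every point where $\ell$ is nonzero, $1/\ell_\nu^h(z)$ is nondecreasing and concave in $\nu$. For the log-determinant, this follows from $1/(\phi^\top\Sigma^{-1}\phi)=\min\{v^\top\Sigma v:v^\top\phi=1\}$. The arithmetic-geometric mean inequality then gives property 2.

**What a regularized planner provides.** Suppose $p$ maximizes the value plus $1/\eta$ times one of these regularizers. First-order optimality gives
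$$\langle d(\pi),\ell_{d(p)}\rangle\le D+\eta\,\mathrm{reg}(\pi)\ \text{ for all }\pi,\qquad \mathrm{reg}(p)\le D/\eta,\tag{1}$$
where $\mathrm{reg}$ denotes suboptimality. These coverage and low-regret inequalities are what regret analyses use. Our goal is to obtain them from Definition 3.1.

## 4 Exploration by Policy Evaluation: Known Model

### 4.1 Algorithm Design

The basic step rewards a policy with its own leverage. It then multiplies each action probability by the ratio of the action's value to the state's value. The factors $\gamma^h(s,a)\in[0,1]$ below are continuation probabilities. They equal one when there are no costs.

**Algorithm 1: $\mathtt{Reweight}(\gamma,\nu,w,K)$**

1. Let $\pi_1$ be the uniform policy.
2. For $k=1,\dots,K$:
   - Set $\sigma_k^h(a\mid s)=\gamma^h(s,a)\pi_k^h(a\mid s)$ and compute $d_k=d(\sigma_k)$.
   - Evaluate $\sigma_k$ with reward $u_k=\ell_{\nu+wd_k}$ to obtain $Q_k$ and $V_k$.
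   - Set $\pi_{k+1}^h(a\mid s)=\sigma_k^h(a\mid s)Q_k^h(s,a)/V_k^h(s)$. Keep $\pi_k^h(\cdot\mid s)$ if $V_k^h(s)=0$.
3. Return $\nu'=\nu+\frac wK\sum_kd_k$ and $Y^h=A^{(H-h+1)/K}\prod_k(V_k^h)^{1/K}$.

### 4.2 Detailed Construction: From Costs to Stopping

To control regret, we charge a bounded cost $c^h(z)\ge0$. Costs cannot simply be subtracted from the reward, because the multiplicative update needs nonnegative values.

Suppose, however, that the benefit $f$ of an action is known to be at most $F$. Then
$$f-c\le\gamma f\quad\text{for }0\le f\le F,\qquad\text{where }\gamma=(F-c)_+/F.\tag{2}$$
We set $\gamma=0$ if $F=0$. Thus stopping with probability $1-\gamma$ gives an upper bound on the net benefit. Leverage only decreases as the design grows, so this bound remains valid after further policies are added.

**Algorithm 2: $\mathtt{Design}(\ell,c)$**

1. Set $K=\lceil H\log_2A\rceil$ and $L=\max\{1,\lceil\log_2(HB/D)\rceil\}$. Initialize $\nu=0$ and $W^h\equiv(H-h+1)B$.
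2. For phases $t=1,\dots,L$:
   - Compute $F^h=\ell_\nu^h+P^hW^{h+1}$ and $\gamma^h=(F^h-c^h)_+/F^h$.
   - Set $(\nu,Y)\leftarrow\mathtt{Reweight}(\gamma,\nu,w_t,K)$, where $w_t=2^{t-L-1}$.
   - Set $W\leftarrow\min\{W,Y\}$.
3. Return a stopping policy $\sigma$ with $d(\sigma)=\nu$, as given by Lemma A.3.

## 5 Theoretical Guarantees: Known Model

The geometric mean of the value functions in Algorithm 1 satisfies a Bellman inequality for every action at once.

**Lemma 5.1.** The output of Algorithm 1 satisfies, for all $h,s,a$,
$$\gamma^h(s,a)\big(\ell_{\nu'}^h+P^hY^{h+1}\big)(s,a)\le Y^h(s),\qquad Y^1(s^1)\le A^{H/K}D/w.$$

**Proof Sketch of Lemma 5.1.** An action probability starts at $1/A$ and cannot exceed one. The geometric mean of its $K$ multipliers is therefore at most $A^{1/K}$. Hölder's inequality carries geometric means through random transitions without loss. The total loss is one factor $A^{1/K}$ per layer, regardless of the number of states.

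**Theorem 5.2.** For every leverage map and every $\epsilon>0$, $2\lceil H\ln A/\ln(1+\epsilon)\rceil$ policy evaluations suffice to compute a Markov policy $p$ with
$$\sup_\pi\langle d(\pi),\ell_{d(p)}\rangle\le(1+\epsilon)D.$$

**Theorem 5.3.** For every leverage map and every bounded cost $c\ge0$, Algorithm 2 makes $L(2K+2)=O(HL\log A)$ policy evaluations. Its output satisfies, for every stopping policy $\pi$,
$$\langle d(\pi),\ell_{d(\sigma)}\rangle\le4D+\langle d(\pi),c\rangle,\qquad \langle d(\sigma),c\rangle\le4DL^2.$$

**Corollary 5.4.** Consider a known MDP with bounded rewards, and let $\eta>0$. One standard planning call and $O(HL\log A)$ evaluations yield a policy $p$, with one bit of memory, such that
$$\langle d(\pi),\ell_{d(p)}\rangle\le4D+\eta\,\mathrm{reg}(\pi)\ \text{ for all policies }\pi,\qquad\mathrm{reg}(p)\le4DL^2/\eta.$$
For the tabular log-barrier, this takes $O(ZHL\log A)$ arithmetic operations, where $Z$ is $HSA$ plus the number of nonzero transition probabilities.

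This recovers (1) up to logarithmic factors. Mixing the policies returned by a planner cannot do so. The following observation is in the spirit of switching-cost lower bounds (Qiao et al., 2022).

**Proposition 5.5.** Let $S=2^{H-1}$. There are $S$ deterministic MDPs, each with two actions and at most $S$ states per layer, with the following property. Any learner that executes only deterministic Markov policies, and never more than $n$ distinct ones, has expected regret at least $(1-n/S)T$ on one of them.

## 6 Contextual MDP Model Setup

### 6.1 Motivation and Technical Difficulty

Two obstacles separate Theorem 5.3 from a learning algorithm.

First, the objective of Hu et al. (2026) evaluates rewards under one estimated model and occupancies under another. Dynamic programming needs a single model. We therefore retain only the action gaps of the older model and use them as costs in the newer one.

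Second, a design computed in an estimated model may miss part of the region it was meant to cover. Discarding that whole part loses too much probability. We instead repeat the design on the missed region and show that its size halves each time.

### 6.2 Contextual MDP

In each of $T$ episodes, the learner observes an independent context $x$ from an unknown distribution and runs a policy from $s^1$. Policies may be randomized and history-dependent.

For each context, a model $M$ specifies the joint law $\mathsf K_M^h(z)$ of the reward and next state. Its transition density is $P_M^h$, and the trajectory law is $M(\pi)$. We suppress $x$ when it is fixed. In every model, rewards are nonnegative, and their sum from any state and layer onward is at most one.

Let $\mathrm{reg}(\pi)$ be the suboptimality of $\pi$ in the true model $M_*$. If episode $t$ uses the policy distribution $p_t(x)$, then
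$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathbb E_x\mathbb E_{\pi\sim p_t(x)}[\mathrm{reg}(\pi)].$$

**Assumption 1.** The model class $\mathcal M$ contains $M_*$.

**Assumption 2 (Pushforward coverability).** For a known $\kappa\ge1$, each model in $\mathcal M$ comes with finite envelopes $\mu_M^{h+1}$, which may depend on the context, such that
$$P_M^h(s'\mid z)\le\mu_M^{h+1}(s')\ \text{ for all }z,s',\qquad\int\mu_M^{h+1}\le\kappa.$$

Tabular MDPs satisfy this with $\kappa=S$. A low-rank kernel $\langle\phi(z),\psi(s')\rangle$ with $\|\phi\|_\infty\le1$ has envelope $\|\psi\|_1$. For compact feature sets, using a barycentric spanner as the basis makes $\kappa$ at most the rank. The features may differ across models and contexts, so they need not be known. Transition densities on a unit cube that are bounded by $\kappa$ also qualify, even when their rank is infinite.

**Definition 6.1 (Offline density-estimation oracle).** Given $n$ i.i.d. episodes with $\pi\sim p(x)$, the oracle returns $\hat M\in\mathcal M$ such that, with probability at least $1-\delta$,
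$$\mathbb E_x\mathbb E_{\pi\sim p(x)}D_{\mathrm H}^2(\hat M(\pi),M_*(\pi))\le\mathcal E^\delta(n).$$

For finite $\mathcal M$, maximum likelihood achieves the standard bound $\mathcal E^\delta(n)=2\ln(|\mathcal M|/\delta)/n$. Indeed, a model with error $\Delta$ has likelihood at least that of $M_*$ with probability at most $(1-\Delta/2)^n$, and a union bound applies.

Set $C=\kappa A$. We assume $T\ge\max\{C,H,16\}$, since the final regret bounds are trivial otherwise. Put
$$J=\lceil2\log_2T\rceil,\qquad\beta=2^{-J},\qquad C_j=2^{1-j}C.$$
In particular, $J\ge8$ and $\beta C\le1/T$.

## 7 Double-Oracle-Efficient Reinforcement Learning: Contextual MDP

### 7.1 Algorithm Design

Epoch $m$ begins with the previous estimate $\hat M_{m-1}^{out}$. For a given context, one planning call yields its greedy policy and its gaps
$$g^h_{m-1}(s,a)=\max_{a'}\hat Q^h(s,a')-\hat Q^h(s,a)\in[0,1],$$
where $\hat Q$ is its optimal $Q$-function. Initially $g_0\equiv0$, and the greedy policy is arbitrary.

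The epoch explores at several regret scales $\rho_i=2^i\lambda_m$, $0\le i\le I$. Here $I$ is the least nonnegative integer with $\rho_I\ge H$.

A *segment* consists of $n_m$ episodes followed by one estimation call on those episodes. Each segment specifies a policy for every context and scale. In an episode, the learner observes $x$ and runs the policy for $(x,\rho_i)$ with probability $2^{-i-1}$. With the remaining probability it runs the greedy policy.

**Algorithm 3: Learning with standard oracles**

For epochs $m=1,\dots,N$, until $T$ episodes have been played:

1. For $h=1,\dots,H$:
   - For $j=1,\dots,J$, run a segment with the policy $\pi_{h,j}$ of Definition 7.1. Call the estimate $\hat M_{h,j}$.
   - Run a segment with a uniformly drawn policy among $\pi_{h,1},\dots,\pi_{h,J}$. Call the estimate $\hat M_h$.
2. Run a segment with a uniformly drawn policy among all the $\pi_{h,j}$. Call the estimate $\hat M_m^{out}$.

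The uniform draws are independent across episodes. An epoch has $\Lambda=H(J+1)+1$ segments.

### 7.2 Per-Epoch Detailed Construction

Fix an epoch, a context and a scale $\rho$, and write $g=g_{m-1}$. We construct trusted sets $\mathcal T^1,\dots,\mathcal T^H\subseteq\mathcal Z$ in order.

The *trusted model* has kernels $\mathbb I(z\in\mathcal T^k)P^k_{\hat M_k}(\cdot\mid z)$. Its state-action occupancies are denoted by $\tilde d^h(\sigma)$. For any model $M$, let $d_M^h(\sigma)$ be the occupancy under the kernels $\mathbb I(z\in\mathcal T^k)P_M^k(\cdot\mid z)$. Both occupancies use only the kernels of layers before $h$.

Let $\mu^1(s,a)=\mathbb I(s=s^1)$, and let $\mu^h(s,a)=\mu^h_{\hat M_{h-1}}(s)$ for $h\ge2$. Then $\tilde d^h(\sigma)\le\mu^h$ for every $\sigma$, and $\int\mu^h\le C$.

**Definition 7.1.** At layer $h$, start from $U_{h,1}=\{\mu^h>0\}$. For $j=1,\dots,J$:

1. Run $\mathtt{Design}$ in the trusted model with horizon $h$, parameters $(D,B)=(C_j,1/\beta)$ and cost $c=4C_jg/\rho$. The leverage is zero before layer $h$, and
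$$\ell^h_\nu=\mathbb I_{U_{h,j}}\frac{\mu^h}{\nu^h+\beta\mu^h}.$$
Call the output $\sigma_{h,j}$, and let it stop after layer $h$.
2. The executed policy $\pi_{h,j}$ follows $\sigma_{h,j}$. It switches permanently to the greedy policy when $\sigma_{h,j}$ stops, or after playing a pair outside $\mathcal T^k$ at a layer $k<h$.
3. After the segment, compare the planned occupancy $q_{h,j}=\tilde d^h(\sigma_{h,j})$ with the re-estimated occupancy $\hat q_{h,j}=d^h_{\hat M_{h,j}}(\sigma_{h,j})$. Define
$$O_{h,j}=\{z\in U_{h,j}:\hat q_{h,j}<q_{h,j}/2\},\qquad b_{h,j}=\int_{O_{h,j}}q_{h,j},$$
$$U_{h,j+1}=\{z\in O_{h,j}:q_{h,j}>(2b_{h,j}/C_j)\,\mu^h\}.$$

Finally, set $\mathcal T^h=\bigcup_j(U_{h,j}\setminus O_{h,j})$. This union is disjoint.

The set $O_{h,j}$ is the missed region. We discard the part of it that had low planned density, and we explore the rest again. Markov's inequality gives
$$\int_{U_{h,j}}\mu^h\le C_j\qquad(1\le j\le J+1).\tag{3}$$
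If $b_{h,j}=0$, then $O_{h,j}$ is a null set and (3) still holds. Every call to $\mathtt{Design}$ therefore has valid parameters, whatever the estimation errors are.

## 8 Theoretical Guarantees: Contextual MDP

### 8.1 Per-Epoch Theoretical Analysis

For a fixed epoch, context and scale, define
$$\varepsilon=H\beta C+\sum_{h,j}\ \sum_{M=\hat M_{h,j},\,\hat M_h,\,\hat M_m^{out}}D_{\mathrm H}^2\big(M(\pi_{h,j}),M_*(\pi_{h,j})\big),$$
$$\alpha=\sqrt{128HC\varepsilon},\qquad\omega(\sigma)=1+\langle\tilde d(\sigma),g\rangle/\rho.$$
Also let $e^h_M(z)=\mathrm{TV}(\mathsf K_M^h(z),\mathsf K_{M_*}^h(z))$. The next three lemmas are deterministic. They hold even for contexts on which the oracle is inaccurate.

**Lemma 8.1.** Take either $e^h=e^h_{\hat M_h}$ for all $h$, or $e^h=e^h_{\hat M_m^{out}}$ for all $h$. For every stopping policy $\sigma$,
$$\sum_h\int_{\mathcal T^h}\tilde d^h(\sigma)e^h\le\alpha\sqrt{\omega(\sigma)},\qquad\max_h\|\tilde d^h(\sigma)-d_{M_*}^h(\sigma)\|_1\le2\alpha\sqrt{\omega(\sigma)}.$$

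These bounds do not involve the discarded mass, which prevents errors from compounding across layers. The discarded mass is bounded separately.

**Lemma 8.2.** For every stopping policy $\sigma$ and every $h$,
$$\int_{\mathcal Z\setminus\mathcal T^h}\tilde d^h(\sigma)\le140J^2\omega(\sigma)\alpha.$$

To combine the scales, let $\alpha_i$ be the value of $\alpha$ at scale $\rho_i$, and put
$$\Gamma=1200H^2J^2,\qquad\xi_m=\sum_{i=0}^I\frac{\Gamma^2\alpha_i^2}{\rho_i},\qquad G_m(\pi)=\mathbb E^{M_*,\pi}\sum_hg_m^h(z^h).$$

**Lemma 8.3.** Suppose $\lambda_m\ge T^{-1/2}$. Every Markov policy $\pi$ satisfies
$$H\cdot\mathrm{TV}\big(\hat M_m^{out}(\pi),M_*(\pi)\big)\le\sqrt{2\xi_m\big(G_{m-1}(\pi)+\xi_m+\lambda_m\big)}.$$
Moreover, in every segment of epoch $m$, the average of $G_{m-1}$ over the executed policy is at most $5J^3\lambda_m+\xi_m$.

### 8.2 Regret Analysis

**Theorem 8.4.** Suppose Assumptions 1 and 2 hold, and let $\Lambda\sum_{m\le N}n_m\ge T$. Let $\mathcal E_m$ be a nonincreasing upper bound on $\max\{1/T,\mathcal E^{\delta/(N\Lambda)}(n_m)\}$. Set
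$$a_m=32\Gamma H\sqrt{JC\mathcal E_m},\qquad a_0=\max\{1,a_1\},\qquad\lambda_m=a_{m-1}.$$
With probability at least $1-\delta$, Algorithm 3 satisfies
$$\mathrm{Reg}(T)\le\Lambda\sum_{m=1}^Nn_m\min\{1,11J^3a_{m-1}\}.$$
It makes at most $N\Lambda$ estimation calls. For each context that it encounters, it makes at most $N$ standard planning calls and $O(NH^2\log A\log^3T)$ policy evaluations.

For an MDP without contexts, these are the counts for the entire run.

**Corollary 8.5.** Let $\mathcal M$ be finite. Use maximum likelihood, $n_m=\lceil(T/\Lambda)^{1-2^{-m}}\rceil$ and $N=\lceil\log_2\log_2T\rceil+1$. With probability at least $1-\delta$,
$$\mathrm{Reg}(T)=\tilde O\Big(H^{7/2}\sqrt{\kappa AT\log(|\mathcal M|/\delta)}\Big).$$
There are $O(H\log T\log\log T)$ estimation calls. Per context, there are $O(\log\log T)$ planning calls and $O(H^2\log A\log^3T\log\log T)$ evaluations.

Up to logarithms, the dependence on $\kappa$, $A$, $T$ and $\log|\mathcal M|$ cannot be improved. When $H\ge1+\lceil\log_2\kappa\rceil$, a deterministic tree embeds a contextual bandit with $k=\lfloor\kappa\rfloor A$ arms. For $|\mathcal M|\ge k$ and $T\ge k\log|\mathcal M|$, realizable $k$-armed contextual bandits have minimax regret $\Omega(\sqrt{kT\log|\mathcal M|/\log k})$ (Agarwal et al., 2012).

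In the tabular case, one design per layer is enough, at the price of a factor $SA$ in regret.

**Corollary 8.6.** In a contextual tabular MDP with finite $\mathcal M$, use the envelopes $\mu_M^{h+1}\equiv1$, run only $j=1$ at each layer, and replace $\Gamma$ by $SA\,\Gamma$. With probability at least $1-\delta$, the regret is
$$\tilde O\Big(H^{7/2}(SA)^{3/2}\sqrt{T\log(|\mathcal M|/\delta)}\Big).$$
There are $O(H\log\log T)$ estimation calls, and the planning and evaluation bounds of Corollary 8.5 still hold.

If $T$ is unknown, restarting on doubling horizons preserves both regret bounds and multiplies the counts by $O(\log T)$.

## 9 Discussion

Dimension-free planning complexity does not require a regularized planning oracle. A number of policy evaluations that is polynomial in the horizon and polylogarithmic in $A$ and $T$ is enough, and it is compatible with near-optimal regret from offline estimation.

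Several limitations remain. The action set must be finite, so the arbitrary action sets in the linear setting of Hu et al. (2026) are not covered. The oracles are exact, and the envelopes must be supplied with the models. Corollary 8.5 also uses a factor $\log T$ more estimation calls than the earlier tabular results. Finally, we do not know the least number of evaluations needed in Theorem 5.2, or the best power of $H$ in the regret.

## Appendix A: Mathematical Tools

**Lemma A.1.** For nonnegative $u_k$ and $V_k$,
$$\prod_{k=1}^Ku_k^{1/K}+P^h\Big(\prod_{k=1}^KV_k^{1/K}\Big)\le\prod_{k=1}^K\big(u_k+P^hV_k\big)^{1/K}.$$

*Proof.* Fix $z$. Add to the measure $P^h(\cdot\mid z)$ a unit atom at which $V_k$ takes the value $u_k(z)$. Apply Hölder's inequality with $K$ equal exponents. ∎

**Lemma A.2.** Let $f$ and $W\ge0$ be bounded, with $(f^h+P^hW^{h+1})(s,a)\le W^h(s)$ for all $h,s,a$. Then $\langle d(\pi),f\rangle\le W^1(s^1)$ for every stopping policy $\pi$.

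*Proof.* Integrate against $d^h(s,a;\pi)$ and use $\sum_a\pi^h(a\mid s)\le1$. This gives
$$\int d^h(z;\pi)f^h(z)\le\int d^h(s;\pi)W^h(s)-\int d^{h+1}(s;\pi)W^{h+1}(s).$$
Sum over $h$. ∎

**Lemma A.3.** Let $\nu=\sum_kv_kd(\sigma_k)$, where $v_k\ge0$ and $\sum_kv_k\le1$. Then $\nu=d(\sigma)$ for a stopping policy $\sigma$ obtained pointwise from the occupancies of the $\sigma_k$. If the weights sum to one and no $\sigma_k$ stops, then $\sigma$ is a Markov policy.

*Proof.* Put $\nu^1(s)=\mathbb I(s=s^1)$ and $\nu^h(s)=\sum_kv_kd^h(s;\sigma_k)$ for $h\ge2$. Then $\sum_a\nu^h(s,a)\le\nu^h(s)$, with equality in the last case of the statement. Also $\nu^{h+1}(s')=\int\nu^h(z)P^h(s'\mid z)\,dz$. Set $\sigma^h(a\mid s)=\nu^h(s,a)/\nu^h(s)$, using the uniform distribution when the denominator vanishes. Induction on $h$ gives $d(\sigma)=\nu$. ∎

**Lemma A.4.** For any model $M$, policy $\pi$ and layer $h$,
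$$\mathbb E^{M_*,\pi}\big[e_M^h(z^h)^2\big]\le4D_{\mathrm H}^2(M(\pi),M_*(\pi)).$$

*Proof.* This is the hybrid argument also used by Hu et al. (2026). Let $\tau$ and $\tau_*$ be the laws of $z^h$ under $M(\pi)$ and $M_*(\pi)$. Since $\mathrm{TV}\le D_{\mathrm H}$, the square root of the left side is at most
$$D_{\mathrm H}(\tau_*\otimes\mathsf K^h_{M_*},\tau_*\otimes\mathsf K^h_M)\le D_{\mathrm H}(\tau_*\otimes\mathsf K^h_{M_*},\tau\otimes\mathsf K^h_M)+D_{\mathrm H}(\tau,\tau_*).$$
By data processing, each term on the right is at most $D_{\mathrm H}(M(\pi),M_*(\pi))$. ∎

## Appendix B: Proofs in Section 5

**Proof of Lemma 5.1.** Let bars denote geometric means over $k\in[K]$. We first show that
$$\gamma^h(s,a)\bar Q^h(s,a)\le A^{1/K}\bar V^h(s).\tag{4}$$
This is immediate if the left side is zero. Otherwise, $\gamma^h(s,a)Q_k^h(s,a)>0$ for every $k$. Induction on $k$ then gives $\pi_k^h(a\mid s)>0$ and $V_k^h(s)>0$. Hence
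$$1\ge\pi_{K+1}^h(a\mid s)=\frac1A\prod_{k=1}^K\frac{\gamma^h(s,a)Q_k^h(s,a)}{V_k^h(s)},$$
which is (4).

The output $\nu'$ is the average of the families $\nu+wd_k$. Property 2 of Definition 3.2 therefore gives $\ell_{\nu'}\le\bar u$. By Lemma A.1 and (4),
$$\gamma^h(\ell^h_{\nu'}+P^hY^{h+1})\le A^{(H-h)/K}\gamma^h(\bar u^h+P^h\bar V^{h+1})\le A^{(H-h)/K}\gamma^h\bar Q^h\le Y^h.$$
Finally, property 3 gives
$$wV_k^1(s^1)=\langle wd_k,u_k\rangle\le\langle\nu+wd_k,\ell_{\nu+wd_k}\rangle\le D.$$
Taking the geometric mean proves the bound on $Y^1(s^1)$. ∎

**Proof of Theorem 5.2.** Run Algorithm 1 with $\gamma\equiv1$, $\nu=0$, $w=1$ and $K=\lceil H\ln A/\ln(1+\epsilon)\rceil$. Lemma A.3 gives a Markov policy $p$ with $d(p)=\nu'$. Lemmas 5.1 and A.2 give $\langle d(\pi),\ell_{\nu'}\rangle\le A^{H/K}D\le(1+\epsilon)D$. Each iteration uses two evaluations. ∎

**Proof of Theorem 5.3.** *Coverage.* We claim that before and after every phase,
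$$0\le W^h\le(H-h+1)B,\qquad \ell^h_\nu+P^hW^{h+1}-c^h\le W^h.\tag{5}$$
This holds initially because $\ell\le B$.

Suppose it holds before a phase, and let primes denote the updated quantities. The first part of (5) is preserved because $W'=\min\{W,Y\}$ and $Y\ge0$. Since $\nu'\ge\nu$ and $W'\le W$, the function $F'=\ell_{\nu'}+PW'$ satisfies $0\le F'\le F$. Thus $F'-c\le W$. By (2) and Lemma 5.1, we also have
$$F'-c\le\gamma F'\le\gamma(\ell_{\nu'}+PY)\le Y.$$
Hence $F'-c\le W'$, which proves (5).

Since $A^{H/K}\le2$, phase $t$ ends with $W^1(s^1)\le2D/w_t$. For $t=L$, this bound is $4D$. Lemma A.2 with $f=\ell_\nu-c$ proves the coverage inequality. Lemma A.3 applies because $\sum_tw_t<1$.

*Cost.* Let $\Psi(y)=y\ln(eHB/y)$, with $\Psi(0)=0$. This function is increasing and concave on $[0,HB]$.

Fix a phase, with its initial $W$, $F$ and $\gamma$. Consider any stopping policy $\gamma\pi$, where $\pi$ is a Markov policy. We show by backward induction that its expected remaining cost from state $s$ at layer $h$ is at most $\Psi(W^h(s))$.

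Jensen's inequality applies to sub-probability kernels because $\Psi(0)=0$. Since $P^hW^{h+1}\le F^h\le HB$, it gives $P^h\Psi(W^{h+1})\le\Psi(F^h)$. An action with $\gamma=0$ contributes no cost. If $\gamma>0$, then $c=(1-\gamma)F\le F\ln(1/\gamma)$, and $\gamma F=F-c\le W$ by (5). Therefore
$$\gamma\big(c+P\Psi(W)\big)\le\gamma F\ln(1/\gamma)+\gamma\Psi(F)=\Psi(\gamma F)\le\Psi(W).$$
Averaging over $a\sim\pi^h(\cdot\mid s)$ completes the induction.

At the start of phase $t$, we have $W^1(s^1)\le\min\{HB,4D/w_t\}$. For $t\ge2$, this follows from the preceding phase. For $t=1$, it follows from $HB\le2^LD$. Thus phase $t$ adds at most $w_t\Psi(\min\{HB,4D/w_t\})$ to $\langle\nu,c\rangle$.

If $HB\le4D/w_t$, this quantity is $w_tHB\le4D$. Otherwise it is
$$4D\ln\frac{eHBw_t}{4D}\le4D\ln\frac{e2^L}{8}\le4DL.$$
Summing over the $L$ phases proves the cost bound. Each phase uses two evaluations for $F$ and $2K$ evaluations in Algorithm 1. ∎

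**Proof of Corollary 5.4.** One planning call gives the gaps $g^h(s,a)=\max_{a'}Q_*^h(s,a')-Q_*^h(s,a)$. Telescoping the Bellman equation gives $\mathrm{reg}(\pi)=\langle d(\pi),g\rangle$ for every policy.

Apply Theorem 5.3 with $c=\eta g$. Let $p$ follow $\sigma$ until it stops and an optimal policy afterwards. Then $\mathrm{reg}(p)=\langle d(\sigma),g\rangle\le4DL^2/\eta$. Also $d(p)\ge d(\sigma)$, so $\ell_{d(p)}\le\ell_{d(\sigma)}$, which gives the coverage bound.

In a tabular MDP, each oracle call and each pointwise update takes $O(Z)$ operations, counting a root as one operation. ∎

**Proof of Proposition 5.5.** Take a binary tree with $S$ leaves, with reward one at a single leaf and zero elsewhere. Fix the learner's random seed and run it on the tree with no reward. It visits at most $n$ leaves. If the rewarded leaf is not among them, the run is unchanged and has regret $T$. Average over the seed and a uniformly random rewarded leaf. ∎

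## Appendix C: Proofs in Subsection 8.1

Every call to $\mathtt{Design}$ in Definition 7.1 has $L\le3J$, because $H$, $1/\beta$ and $1/C_j$ are all at most $2^J$. By (3) and Theorem 5.3, every stopping policy $\sigma$ satisfies
$$\int_{U_{h,j}}\tilde d^h(\sigma)\frac{\mu^h}{q_{h,j}+\beta\mu^h}\le4C_j\,\omega(\sigma).\tag{6}$$
Here we bounded the cost of the first $h$ layers by the cost of all layers. Theorem 5.3 also gives
$$\langle\tilde d(\sigma_{h,j}),g\rangle\le9J^2\rho,\qquad\sqrt{\omega(\sigma_{h,j})}\le4J.\tag{7}$$

When $\pi_{h,j}$ runs in a model $M$, the function $d_M^k(\sigma_{h,j})$ is the density of $z^k$ on the event that step $k$ is played before the switch. Given the observed trajectory, the conditional law of the switching time does not depend on $M$. Data processing therefore gives, with $q^*_{h,j}=d^h_{M_*}(\sigma_{h,j})$,
$$\int\Big(\sqrt{\hat q_{h,j}}-\sqrt{q^*_{h,j}}\Big)^2\le D_{\mathrm H}^2\big(\hat M_{h,j}(\pi_{h,j}),M_*(\pi_{h,j})\big),\qquad\int(q^*_{h,j}-\hat q_{h,j})_+\le\sqrt\varepsilon.\tag{8}$$

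**Proof of Lemma 8.1.** Write $\mathcal T_{h,j}=U_{h,j}\setminus O_{h,j}$. By Cauchy–Schwarz,
$$\Big(\sum_h\int_{\mathcal T^h}\tilde d^h(\sigma)e^h\Big)^2\le\Big(\sum_{h,j}\int_{\mathcal T_{h,j}}\frac{\tilde d^h(\sigma)^2}{\hat q_{h,j}+\beta\mu^h}\Big)\Big(\sum_{h,j}\int_{\mathcal T_{h,j}}(\hat q_{h,j}+\beta\mu^h)(e^h)^2\Big).$$

On $\mathcal T_{h,j}$, we have $\hat q_{h,j}\ge q_{h,j}/2$. Using $\tilde d^h(\sigma)\le\mu^h$ and (6), the first factor is at most $8\omega(\sigma)\sum_{h,j}C_j\le16HC\omega(\sigma)$.

For the second factor, use $\hat q\le2q^*+2(\sqrt{\hat q}-\sqrt{q^*})^2$ and $e^h\le1$. The density $q^*_{h,j}$ is dominated by the true layer-$h$ occupancy of $\pi_{h,j}$. Lemma A.4 thus bounds $2\int q^*_{h,j}(e^h)^2$ by eight times the corresponding term of $\varepsilon$. The squared difference is bounded by (8). The terms containing $\beta$ sum to at most $H\beta C$, since the sets $\mathcal T_{h,j}$ are disjoint for each $h$. The second factor is therefore at most $8\varepsilon$, which proves the first claim.

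For the second claim, subtract the two occupancy recursions. Sub-probability kernels contract $L^1$, so
$$\|\tilde d^{h+1}(\sigma)-d_{M_*}^{h+1}(\sigma)\|_1\le\|\tilde d^h(\sigma)-d_{M_*}^h(\sigma)\|_1+2\int_{\mathcal T^h}\tilde d^h(\sigma)e^h_{\hat M_h}.$$
The occupancies agree at layer one. Sum over the layers and apply the first claim. ∎

**Proof of Lemma 8.2.** On $O_{h,j}$, we have $q_{h,j}\le2(q_{h,j}-\hat q_{h,j})$. By Lemma 8.1, (7) and (8),
$$b_{h,j}\le2\|q_{h,j}-q^*_{h,j}\|_1+2\sqrt\varepsilon\le16J\alpha+2\sqrt\varepsilon\le17J\alpha.\tag{9}$$

The occupancy $\tilde d^h(\sigma)$ vanishes outside $U_{h,1}$. The untrusted part of $U_{h,1}$ consists of the sets $O_{h,j}\setminus U_{h,j+1}$ for $j\in[J]$, together with $U_{h,J+1}$.

On $O_{h,j}\setminus U_{h,j+1}$, we have $q_{h,j}+\beta\mu^h\le(2b_{h,j}/C_j+\beta)\mu^h$. By (6), this set has $\tilde d^h(\sigma)$-mass at most $4\omega(\sigma)(2b_{h,j}+\beta C_j)$. By (3), the set $U_{h,J+1}$ has mass at most $C_{J+1}=\beta C$.

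Since $\beta C\le\sqrt{\beta C}\le\alpha$, the total is at most $\omega(\sigma)(136J^2+9)\alpha\le140J^2\omega(\sigma)\alpha$. ∎

**Proof of Lemma 8.3.** Write $G=G_{m-1}$, $\xi=\xi_m$ and $\lambda=\lambda_m$. The definition of $\xi$ gives, at every scale,
$$\Gamma\alpha_i\le\sqrt{\xi\rho_i}.\tag{10}$$

*First claim.* The claim is trivial if $\xi\ge H$. Otherwise, let $\rho$ be the smallest scale that is at least $\max\{G(\pi),\xi\}$. Such a scale exists because $G(\pi)\le H$, and it satisfies $\rho\le2(G(\pi)+\xi+\lambda)$. At this scale, (10) gives $2H\alpha\le\Gamma\alpha\le\rho$.

The occupancy $d_{M_*}^h(\pi)$ is dominated by the full true occupancy, and $g\le1$. Lemma 8.1 therefore gives
$$\omega(\pi)\le1+\frac{G(\pi)+2H\alpha\sqrt{\omega(\pi)}}{\rho}\le2+\sqrt{\omega(\pi)}.$$
It follows that $\omega(\pi)\le4$.

Let $M^\circ$ be the model whose layer $h$ is that of $\hat M_h$. For any model $M$, couple $M^\circ(\pi)$ with $M(\pi)$ step by step. Use the same actions and maximally coupled outcomes until the trajectories differ or reach an untrusted pair. The density of reaching layer $h$ before either event is at most $\tilde d^h(\pi)$. Hence
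$$\mathrm{TV}(M^\circ(\pi),M(\pi))\le\sum_h\int_{\mathcal Z\setminus\mathcal T^h}\tilde d^h(\pi)+\sum_h\int_{\mathcal T^h}\tilde d^h(\pi)\big(e^h_{\hat M_h}+e^h_M\big).$$
Apply this with $M=M_*$ and with $M=\hat M_m^{out}$, and add the results. Lemmas 8.1 and 8.2 give
$$\mathrm{TV}\big(\hat M_m^{out}(\pi),M_*(\pi)\big)\le1120HJ^2\alpha+6\alpha\le\Gamma\alpha/H.$$
The claim follows from (10) and the bound on $\rho$.

*Second claim.* The policy $\pi_{h,j}$ incurs no gap after it switches. At scale $\rho_i$, Lemma 8.1, (7) and (10) give
$$G(\pi_{h,j})=\langle d_{M_*}(\sigma_{h,j}),g\rangle\le9J^2\rho_i+8HJ\alpha_i\le9J^2\rho_i+\sqrt{\xi\rho_i}\le10J^2\rho_i+\xi.$$
Scale $i$ is used with probability $2^{-i-1}=\lambda/(2\rho_i)$, and the greedy policy has $G=0$. The average is thus at most $5J^2(I+1)\lambda+\xi$. Finally, $\lambda\ge T^{-1/2}$ and $T\ge\max\{H,16\}$ give $I+1\le\frac32\log_2T+2\le J$. ∎

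## Appendix D: Proofs in Subsection 8.2

**Proof of Theorem 8.4.** For the analysis, let all $N$ epochs run to completion. This can only increase the regret. Conditionally on the past, the episodes of each segment are i.i.d. With probability at least $1-\delta$, all $N\Lambda$ estimation calls therefore succeed. We work on this event. Note that $a_m$ is nonincreasing and $a_m\ge T^{-1/2}$.

*Average error.* Let $\varepsilon_i$ be the value of $\varepsilon$ at scale $\rho_i$. By Definition 6.1, each of the three types of Hellinger terms contributes at most $HJ\mathcal E_m$ to $\mathbb E_x\sum_i2^{-i-1}\varepsilon_i$. Also $H\beta C\le H\mathcal E_m$. Consequently,
$$\mathbb E_x\xi_m=\frac{256\Gamma^2HC}{\lambda_m}\,\mathbb E_x\sum_i2^{-i-1}\varepsilon_i\le\frac{1024\Gamma^2H^2JC\mathcal E_m}{\lambda_m}=\frac{a_m^2}{a_{m-1}}\le a_m.\tag{11}$$

*Calibration.* We construct functions $\theta_m(x)\ge0$ with $\mathbb E_x\theta_m\le100a_m$ such that, for every context and policy,
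$$G_m(\pi)\le2\,\mathrm{reg}(\pi)+\theta_m,\qquad\mathrm{reg}(\pi)\le2G_m(\pi)+\theta_m.\tag{12}$$
Both $G_m$ and $\mathrm{reg}$ depend only on the true occupancies, so it suffices to consider Markov policies. For $m=0$, take $\theta_0=1$.

Suppose (12) holds for $m-1$. Write $\Delta(\pi)=\mathrm{TV}(\hat M_m^{out}(\pi),M_*(\pi))$. Lemma 8.3 and the inequality $2\sqrt{\xi y}\le y/8+8\xi$ give
$$H\Delta(\pi)\le\tfrac18\mathrm{reg}(\pi)+\zeta,\qquad\zeta:=10\xi_m+\sqrt{2\xi_m(\theta_{m-1}+\lambda_m)}.$$

The values of $\pi$ in the two models differ by at most $\Delta(\pi)$. Hence every estimated value is at most the true optimal value plus $\zeta$. A truly optimal policy has estimated value at least the true optimal value minus $\zeta$. The two optimal values therefore differ by at most $\zeta$.

Let $\widehat{\mathrm{reg}}$ denote suboptimality in $\hat M_m^{out}$. We obtain
$$|\widehat{\mathrm{reg}}(\pi)-\mathrm{reg}(\pi)|\le\tfrac18\mathrm{reg}(\pi)+2\zeta.$$
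The quantities $\widehat{\mathrm{reg}}(\pi)$ and $G_m(\pi)$ are the expectations of $\sum_hg_m^h\in[0,H]$ in the two models. They differ by at most $H\Delta(\pi)$. Thus
$$|G_m(\pi)-\mathrm{reg}(\pi)|\le\tfrac14\mathrm{reg}(\pi)+3\zeta.$$
This gives (12) with $\theta_m=4\zeta$. By (11) and Cauchy–Schwarz,
$$\mathbb E_x\theta_m\le40a_m+4\sqrt{2\cdot\frac{a_m^2}{a_{m-1}}\cdot101a_{m-1}}\le100a_m.$$

*Regret.* By (11), (12) and the second part of Lemma 8.3, each episode of epoch $m$ contributes at most
$$10J^3a_{m-1}+2a_m+100a_{m-1}\le11J^3a_{m-1}.$$
It also contributes at most one. Summing over episodes proves the regret bound.

*Oracle calls.* Fix a context and an epoch. The gaps require one planning call. There are at most $J$ scales, and each uses $HJ$ calls to $\mathtt{Design}$. Each such call uses $O(HJ\log A)$ evaluations. Computing $\hat q_{h,j}$ takes one more forward call, and computing $b_{h,j}$ takes one backward call with an indicator reward. The total is $O(H^2J^3\log A)$. The construction uses only the stored estimates, so a new context requires no further estimation calls. ∎

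**Proof of Corollary 8.5.** Put $R=T/\Lambda$. If $R<1$, the regret is at most $T\le\sqrt{\Lambda T}$, and the claim holds.

Suppose $R\ge1$. The last two epochs have $n_m\ge R/2$, so the schedule covers all $T$ episodes. We also have $n_1\le2\sqrt R$ and $n_m/\sqrt{n_{m-1}}\le2\sqrt R$ for $m\ge2$. Take $\mathcal E_m=2\ln(|\mathcal M|N\Lambda/\delta)/n_m$, which is nonincreasing and at least $1/T$. Theorem 8.4 gives
$$\mathrm{Reg}(T)=O\Big(N\Lambda\sqrt R\cdot J^3\Gamma H\sqrt{JC\ln(|\mathcal M|N\Lambda/\delta)}\Big)=O\Big(NJ^6H^{7/2}\sqrt{\kappa AT\ln(|\mathcal M|N\Lambda/\delta)}\Big).$$
The call counts follow from $N=O(\log\log T)$. ∎

**Proof of Corollary 8.6.** Now $C=SA$, $\Lambda=2H+1$ and $\mathcal T^h=U_{h,1}\setminus O_{h,1}$. The numbers $J$ and $\beta$ keep their definitions. Inequalities (6)–(9) and Lemma 8.1 hold as before, with a single term in each sum over $j$.

Since $\mu^h=1$ on $U_{h,1}$, each summand of (6) gives
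$$\tilde d^h(z;\sigma)\le4C\omega(\sigma)\big(q_{h,1}(z)+\beta\big).$$
Summing over $O_{h,1}$ and using (9), the untrusted mass at layer $h$ is at most
$$4C\omega(\sigma)(b_{h,1}+\beta C)\le C\cdot140J^2\omega(\sigma)\alpha.$$
Thus Lemma 8.2 holds with an extra factor $C$. The proofs of Lemma 8.3, Theorem 8.4 and Corollary 8.5 then apply with $C\Gamma$ in place of $\Gamma$. The number of estimation calls is $N(2H+1)$. ∎
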